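\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{system}{System}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Hel}{d_{\mathrm{Hel}}}

\title{Channel capacity and the optimal rate of adaptive filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain $X$ is observed through a function $h$ in additive Gaussian
noise of known variance. The state space, the kernel $K$ and $h$ are unknown,
except that $h$ takes values in a given compact set $H$. We study the minimax
cumulative excess mean square error in filtering $h(X_n)$. Under Doeblin's
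condition $K\ge(1-\rho)\lambda$, its lower and upper growth exponents are both
$1-\log(1/\rho)/C+O(\log^2\rho)$ as $\rho\to1$, where $C$ is the Shannon
capacity of the observation channel. We find the exponent exactly for
two-valued $h$ when $\rho$ is above an explicit threshold. When $H$ is a ball,
we find for every $\rho$ the exact worst-case exponent over the dimension of the
observations. For regeneration times with tails at most $\exp(-m^\gamma)$,
$0<\gamma<1$, the minimax error per step is
$\exp\{-(1+o(1))(\log n/C)^\gamma\}$ for every $H$. All the upper bounds are
attained by the Bayesian adaptive filter of one explicit prior, which depends
only on $H$.
\end{abstract}

\bigskip
{\bf Key words:} nonlinear filtering, adaptive estimation, asymptotic stability,
Doeblin condition, minimax regret, channel capacity.

\bigskip
{\bf AMS subject classifications:} 60G35, 62M20, 62C20, 94A17.

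\section{Introduction}

The optimal filter of a Markov chain $X$, observed through $Y_n=h(X_n)+V_n$,
cannot be computed without the transition kernel. The Bayesian remedy is to put
a prior on the kernel, append it to the state as a constant component, and
filter the enlarged chain. Papavasiliou \cite{Pap} studied this procedure for
bounded $h$ and Gaussian noise. She considered a compact, identifiable and
regular family of mixing kernels. Under large deviation and prior mass
conditions, she concluded that the adaptive filter merges with the filter of the
true kernel. More general posterior consistency theorems were later proved in
\cite{DOR}.

We ask what adaptation costs when there is no parametric family, and all that is
known about the signal is how quickly it regenerates. We measure the cost by the
\emph{regret}: the total mean square error in estimating $h(X_1),\dots,h(X_n)$
causally, minus the error of the filter that knows the model. Let $R_n$ be the
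minimax regret. We scale the noise to unit variance, assume that $h$ takes values
in a known compact set $H\subset\R^p$, and write $C$ for the capacity of the
Gaussian channel with inputs in $H$.

Our results say that $n$ observations suffice to learn the dependence of the
signal over a range of about $(\log n)/C$ steps, and in the worst case no
further. For the class of chains whose regeneration times have tails at most
$\exp(-m^\gamma)$, with $0<\gamma<1$, we prove
\[
 R_n=n\exp\Big\{-(1+o(1))\Big(\frac{\log n}{C}\Big)^\gamma\Big\}.
\]
For the class of chains satisfying Doeblin's condition $K\ge(1-\rho)\lambda$,
the lower and upper growth exponents of $R_n$ are both
\[
 1-\frac{\log(1/\rho)}{C}+O(\log^2\rho),\qquad \rho\to1 .
\]

In two cases we find the exponent at a fixed value of $\rho$. If $H=\{-A,A\}$,
then $R_n=n^{1/(1+s)+o(1)}$, where $s$ solves
\[
 \rho\,e^{-A^2/2}\,\E\,\frac{\cosh((1+s)AV_1)}{\cosh^s(AV_1)}=1,
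\]
provided that $s(1+s)\le1$. If $H$ is the ball of radius $A$, we determine the
worst exponent over the dimension $p$, for all $A$ and $\rho$. It depends only on
$x=2\log(1/\rho)/A^2$ and has three regimes. It equals $2/(1+\sqrt{1+4x})$ for
$x\le1$. It follows a second algebraic curve up to
$x=(14\sqrt7-20)/9\approx1.89$, and it equals $1/2$ from there on. One Bayesian
filter attains all the upper bounds, without knowledge of $\rho$ or $\gamma$.

We assume no identifiability, no transition densities and no bound on the size
of the state space. In this generality $X_n$ itself cannot be estimated. Our
conclusions therefore concern the conditional mean of $h(X_n)$, and they are
cumulative in time, whereas the conclusion of \cite{Pap} is convergence in total
variation. We do not determine the exact exponent for a general $H$ at a fixed
$\rho$.

The closest earlier results concern independent signals or finitely many states.
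The independent case is Gaussian empirical Bayes estimation, where the regret is
polylogarithmic \cite{JZ,PW,CW}; a Markov-dependent version is studied in
\cite{GMS}. Han, Jiang and Wu \cite{HJW} found the minimax prediction risk of
hidden Markov models with $k$ states. It grows like $k^2$, so it gives no bound
for our classes. Moon and Weissman \cite{MW} constructed asymptotically optimal
universal filters for finite alphabets. Without noise, Csisz\'ar and Shields
\cite{CS} found the redundancy of renewal processes, and Marton and Shields
\cite{MS} related the length of learnable blocks to the entropy rate. We know of
no earlier minimax rate for filtering under a regeneration condition alone.

Several tools are borrowed. The comparison of regret with relative entropy
follows \cite{JZ,CW}; in continuous time it is an identity \cite{NW}. Priors on
finite nets are used as in \cite{YB}. Replacing an input law by a random sample
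is the soft covering method \cite{Wyn,HV}, and its R\'enyi moment bounds follow
Hayashi \cite{Hay}. The lower bounds use ideas from identification via channels
\cite{AD} and from asynchronous communication \cite{TCW}.

Section 2 defines the models and the prior. In Section 3 we bound the relative
entropy between the true law of the observations and the Bayesian mixture.
Section 4 compares this entropy with the regret. Section 5 constructs the signals
that are hardest to learn. The main theorems are stated and proved in Section 6.

\section{Definitions and Assumptions}

Fix a compact set $H\subset\R^p$ with at least two points, contained in the ball
of radius $A$ about the origin. We call the points of $H$ letters and the points
of $H^m$ words.

\begin{system}\label{sysA}
A parameter $\theta=(E,\mu,K,h)$ consists of a Polish space $E$, a law $\mu$ and
a Markov kernel $K$ on $E$, and a Borel map $h:E\to H$. The chain
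$\{X_n\}_{n\ge1}$ has initial law $\mu$ and kernel $K$. We observe
\[
 Y_n=Z_n+V_n,\qquad Z_n=h(X_n),
\]
where the $V_n$ are i.i.d.\ standard Gaussian vectors, independent of $X$.
\end{system}

\begin{system}\label{sysB}
The parameter is drawn once from a prior $u$, and System \ref{sysA} is then run
with that parameter. The hidden state is $(X_n,\theta)$.
\end{system}

Let $Q_\theta^n$ and $Q_u^n$ be the laws of $Y_{1:n}=(Y_1,\dots,Y_n)$ in the two
systems. Let $\hat Z_n^\theta$ and $\hat Z_n^u$ be the corresponding conditional
means of $Z_n$ given $Y_{1:n}$. We denote the true parameter by $\alpha$. For
estimators $\hat Z_k=\hat Z_k(Y_{1:k})$ and a class $\Theta$ of parameters, put
\[
 \Reg_n(\hat Z,\alpha)=\sum_{k=1}^n\E_\alpha|\hat Z_k-\hat Z_k^\alpha|^2,
 \qquad
 R_n(\Theta)=\inf_{\hat Z}\sup_{\alpha\in\Theta}\Reg_n(\hat Z,\alpha).
\]
By orthogonality, $\Reg_n$ is the cumulative excess mean square error.

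Suppose that $K(x,\cdot)\ge\epsilon(x)\lambda(\cdot)$ for a probability measure
$\lambda$ and a Borel function $\epsilon:E\to[0,1]$. We then use the splitting
construction \cite{Num}. With probability $\epsilon(X_k)$, the state $X_{k+1}$ is
drawn from $\lambda$, and $k+1$ is called a regeneration time. Otherwise it is
drawn from the residual kernel. The regeneration times cut the signal into
independent blocks, and all blocks after the first have the same law. Let
$\tau_0$ be the length of the first block and $\tau$ that of the second.

\begin{definition}
For $0<\rho<1$, the class $\Theta_\rho$ consists of the parameters that admit a
splitting with $\epsilon\equiv1-\rho$. We write $a=\log(1/\rho)$. For
$0<\gamma<1$, the class $\Theta^\gamma$ consists of the parameters that admit a
splitting for which $\PP(\tau_0>m)$ and $\PP(\tau>m)$ are at most
$\exp(-m^\gamma)$ for all $m\ge1$.
\end{definition}

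A kernel that is mixing with constant $\epsilon<1$ in the sense of \cite{Pap}
satisfies the first condition with $1-\rho=\epsilon^2$.

We write $g$ for the standard Gaussian density in any dimension,
$g_z=g(\cdot-z)$, and $f_P=\int g_z\,P(dz)$ for $P\in\cP(H^m)$. Relative entropy
is denoted by $D(\cdot\|\cdot)$ and mutual information by $I(\cdot\,;\cdot)$. We
set $\Hel(f,f')=\|\sqrt f-\sqrt{f'}\|_2$, so that $\Hel^2\le D$. The capacity is
\[
 C=\max_{P\in\cP(H)}\int D(g_z\|f_P)\,P(dz)\in(0,\infty).
\]
A maximizer $P_*$ exists, and $D(g_z\|f_{P_*})\le C$ for every $z\in H$; see
\cite{Kem}. Constants $c$ may depend on $H$ and on fixed numbers such as
$\rho,s,\eta$. They never depend on $\alpha$, $n$, $m$ or $k$.

Our prior charges two kinds of chains. For $k\ge1$, put $M=2^k$ and $\ell=k^2$,
and fix a $2^{-k}$-net $H_k\subset H$ with at most $c2^{kp}$ points.
\begin{itemize}
\item A \emph{dictionary chain} is specified by $\rho$ and by words
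$z^1,\dots,z^M\in H_k^\ell$. Its states are the pairs $(i,j)$, and
$h(i,j)=z^i_j$. It starts from the uniform law $\lambda$ on the states $(i,1)$.
At each step it is redrawn from $\lambda$ with probability $1-\rho$. Otherwise it
moves from $(i,j)$ to $(i,\min(j+1,\ell))$.
\item A \emph{block chain} is specified by a weight
$w_m\in\{1/M,2/M,\dots,1\}$ and a list of $M$ words in $H_k^m$, for each
$m\le\ell$. For $m>\ell$ we put $w_m=2^{-k-m}$ and use a list consisting of one
fixed word. The signal is a concatenation of independent blocks. Each block has
length $m$ with probability proportional to $w_m$, and is then drawn uniformly
from the corresponding list.
\end{itemize}
All these chains can be realized on $E=H\times\mathbb N$ with $h(z,i)=z$.

\begin{definition}\label{prior}
The prior $u_*$ chooses $k$ with probability $2^{-k}$ and each kind of chain with
probability $1/2$. For a dictionary chain it draws $\rho$ from a fixed law that
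charges every rational in $(0,1)$. All words and weights are chosen uniformly.
\end{definition}

Counting the choices gives $-\log u_*(\{\theta\})\le cMk^5$ for a chain $\theta$
of level $k$. Hence, for every $\alpha$,
\begin{equation}\label{mixture}
 D(Q_\alpha^n\|Q_{u_*}^n)\le cMk^5+D(Q_\alpha^n\|Q_\theta^n).
\end{equation}

\section{Consistency of the Bayesian predictor}

In view of (\ref{mixture}), we have to approximate the law of the observations by
that of a chain with few words. We start with two facts about Gaussian mixtures.

\begin{lemma}\label{KLHel}
For $0<\eta<1$ and $P,P'\in\cP(H^m)$,
\[
 D(f_P\|f_{P'})\le c\,m\,\Hel(f_P,f_{P'})^{2(1-\eta)} .
\]
In particular $D(f_P\|f_{P'})\le cm$. If $P'$ is obtained from $P$ by rounding
every letter to $H_k$, then $\Hel(f_P,f_{P'})\le\sqrt m\,2^{-k}$.
\end{lemma}

\begin{proof}
We have $x\log x-x+1\le(\sqrt x-1)^2(4+|\log x|)$ for $x>0$. By H\"older's
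inequality,
\[
 D(f_P\|f_{P'})\le\Hel(f_P,f_{P'})^{2(1-\eta)}
 \Big(\int(f_P+f_{P'})\big(4+|\log(f_P/f_{P'})|\big)^{1/\eta}\Big)^\eta .
\]
The last factor is at most $cm$, because
$|\log(f_P/f_{P'})(y)|\le c\sum_j(1+|y_j|)$. The statement about rounding follows
from convexity and $D(g_z\|g_{z'})=|z-z'|^2/2$.
\end{proof}

\begin{lemma}\label{sampling}
Let $P\in\cP(H^m)$ and $s,w\in(0,1]$, and let $q\ge wf_P$ be a probability
density. If $P'$ is the empirical measure of $M$ independent draws from $P$, then
\[
 \E\,\Hel\big(q,\,q+w(f_{P'}-f_P)\big)^2
 \le4M^{-s}w^{1+s}\iint g_z^{1+s}q^{-s}\,dy\,P(dz).
\]
\end{lemma}

\begin{proof}
With $\Delta=w(f_{P'}-f_P)$ we have
\[
 (\sqrt{q+\Delta}-\sqrt q)^2\le\min(|\Delta|,\Delta^2/q)\le|\Delta|^{1+s}q^{-s}.
\]
The inequality of von Bahr and Esseen \cite{BE} states that
$\E|\sum\xi_i|^{1+s}\le2\sum\E|\xi_i|^{1+s}$ for independent centered variables.
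Apply it at each $y$, and use
$\int|g_z-f_P|^{1+s}P(dz)\le2\int g_z^{1+s}P(dz)$.
\end{proof}

A word of length $m$ is read without interruption with probability about
$\rho^m$. It is seen against the background of everything else that the signal
might have done. This leads to the quantity
\[
 J_m(s,\rho)=\sup_{P,P_0\in\cP(H^m)}\ \rho^{m(1+s)}
 \iint\frac{g_z^{1+s}}{(\rho^mf_P+f_{P_0})^s}\,dy\,P(dz).
\]

\begin{lemma}\label{upper}
Let $0<s<1$, and suppose that $\sup_mJ_m(s,\rho_1)<\infty$ for some
$\rho_1\in(\rho,1)$. Then
\[
 \sup_{\alpha\in\Theta_\rho}D(Q_\alpha^n\|Q_{u_*}^n)\le n^{1/(1+s)+o(1)} .
\]
\end{lemma}

\begin{proof}
The classes increase with $\rho$, so we may assume that $\rho$ is rational. Write
$K=(1-\rho)\lambda+\rho K_0$. Let $P_m$ be the law of $Z_{1:m}$ for the chain
with initial law $\lambda$ and kernel $K_0$. Under $\alpha$ the regeneration
indicators are i.i.d. Given these indicators the blocks are independent, and a
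block of length $m$, other than the first, has law $P_m$. The same is true of a
block cut off by the time horizon.

Let $q_m$ be the density of $Y_{1:m}$ when this construction starts with a
regeneration and uses $\rho_1$ in place of $\rho$. It is a mixture over $H^m$,
and $q_m\ge\rho_1^{m-1}f_{P_m}$.

\emph{Choice of the dictionary.} Draw $M=2^k$ independent words from $P_\ell$.
Define $P_m'$ and $q_m'$ as above for the resulting dictionary chain, and set
\[
 \delta_m=\Hel\big(q_m,\ q_m+\rho_1^{m-1}(f_{P_m'}-f_{P_m})\big).
\]
For $m\le\ell$, the law $P_m'$ is an empirical measure of $P_m$. Since
$2q_m\ge\rho_1^mf_{P_m}+q_m$, Lemma \ref{sampling} gives
$\E\delta_m^2\le cM^{-s}$. Fix words for which
$\sum_{m\le\ell}\delta_m^2\le c\ell M^{-s}$, and round their letters to $H_k$.
This adds at most $k/M$ to each of these $\delta_m$. For $m>\ell$ we always have
$\delta_m^2\le2\rho_1^{m-1}\le2\rho_1^{k^2}$. We have found a dictionary chain
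$\theta$ of level $k$ with
\[
 \delta^2:=\sup_m\delta_m^2\le ck^2M^{-s}.
\]

\emph{Short intervals.} We claim that $\Hel(q_j,q_j')\le j^2\delta$. Go through
the subintervals $B$ of $\{1,\dots,j\}$ in order of decreasing length. At each
step, change the law used when $B$ is a block from $P_{|B|}$ to $P'_{|B|}$.
Consider the event that blocks begin at the left end of $B$ and just after its
right end, the second condition being void if $B$ ends at $j$. Off this event the
step changes nothing. On it, the observations inside and outside $B$ are
independent, and the law of those outside is unchanged. No proper subinterval of
$B$ has yet been treated. So the density inside changes from $q_m$ to
$q_m+\rho_1^{m-1}(f_{P_m'}-f_{P_m})$, where $m=|B|$. By convexity of $\Hel^2$,
the step moves the law by at most $\delta$. There are at most $j^2$ steps, which
proves the claim.

\emph{The whole interval.} In both models, write each regeneration indicator as
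the maximum of two independent indicators, with means $1-\rho/\rho_1$ and
$1-\rho_1$. Revealing those of the first kind can only increase the relative
entropy. They cut $\{1,\dots,n\}$ into conditionally independent segments. The
first segment contributes at most $c$, by Lemma \ref{KLHel}. A later segment of
length $j$ has density $q_j$ under $\alpha$ and $q_j'$ under $\theta$. The
expected number of such segments is at most $n(\rho/\rho_1)^{j-1}$. Therefore
\[
 D(Q_\alpha^n\|Q_\theta^n)
 \le c+cn\sum_{j\ge1}(\rho/\rho_1)^{j-1}j\,(j^2\delta)^{2(1-\eta)}
 \le c+cn(k^2M^{-s})^{1-\eta}.
\]
Take $M$ of order $n^{1/(1+s)}$ in (\ref{mixture}). Since $\eta$ is arbitrary,
the lemma follows.
\end{proof}

To bound $J_m$ sharply, we must show that no input law can make its output
density small near its own words. Positive definiteness gives this, much as in
the Plotkin and Elias bounds for codes.

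\begin{lemma}\label{psd}
Let $\nu$ be a probability measure, and let $T$ be a self-adjoint, positive
semidefinite Markov operator on $L^2(\nu)$. If $F\ge0$, $\int F\,d\nu=1$ and
$\int F^2d\nu\le e^L$, then for $0\le t<1$
\[
 \int F\,(TF)^{-t}d\nu\le c_t(1+L).
\]
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $B_j=\{e^j\le F<e^{j+1}\}$ and $w_j=\int_{B_j}F\,d\nu$.
Fix $x>0$ and put $B=B_j\cap\{TF\le x\}$. Positivity of $T$, applied to
$1_B-\nu(B)$, gives $\langle1_B,T1_B\rangle\ge\nu(B)^2$. Hence
\[
 e^j\nu(B)^2\le e^j\langle1_B,T1_B\rangle\le\langle1_B,TF\rangle\le x\,\nu(B),
\]
and so $\int_BF\,d\nu\le ex$. This holds for every $x$. By rearrangement,
\[
 \int_{B_j}F(TF)^{-t}d\nu\le\int_0^{w_j}(e/y)^t\,dy=\frac{e^tw_j^{1-t}}{1-t}.
\]
Now sum over $j$, using $w_j\le\min(e^{j+1},1,e^{L-j})$.
\end{proof}

Dropping the background term $f_{P_0}$ gives
\begin{equation}\label{JGamma}
 J_m(s,\rho)\le\rho^m\Gamma_m(s),\qquad
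 \Gamma_m(s)=\sup_{P\in\cP(H^m)}\iint g_z^{1+s}f_P^{-s}\,dy\,P(dz).
\end{equation}
For $p=1$ we put $\bar g=(g_A+g_{-A})/2$ and
\begin{equation}\label{Phi}
 \chi_s(y)=\frac{\cosh((1+s)Ay)}{\cosh^{1+s}(Ay)},\qquad
 \Phi(s)=\int\chi_s\,\bar g=\int(g_A/\bar g)^{1+s}\,\bar g .
\end{equation}
On $[0,\infty)$, the function $\Phi$ is continuous and increases strictly from
$1$ to $\infty$.

\begin{lemma}\label{moments}
\begin{enumerate}
\item[(a)] For every $H$ and $0<s\le1/2$, we have $\Gamma_m(s)\le e^{ms(C+c_0s)}$,
where $c_0$ depends only on $H$.
\item[(b)] If $H=\{-A,A\}\subset\R$ and $0<s<1$, then
$\Gamma_m(s)\le cm\,\Phi(s)^m$.
\item[(c)] Let $0\le r<s<1$, $S=s(1+s)$ and $U=r(1+r)$. For every $H$ in the ball
of radius $A$,
\[
 J_m(s,\rho)\le
 \exp\Big\{m\Big(\frac{A^2S^2}{2(S-U)}-(1+r)a\Big)+c\sqrt m\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $q=f_{P_*}^{\otimes m}$ and $t=s/(1-s)\le1$. Take expectations with
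$z\sim P$ and $y\sim g_z$. Since $\E(q/f_P)=1$, H\"older's inequality gives
\[
 \E(g_z/f_P)^s\le\big(\E(g_z/q)^t\big)^{1-s}.
\]
For a single letter $z$ we have $|\log(g_z/f_{P_*})|\le c(1+|y|)$ and
$D(g_z\|f_{P_*})\le C$. Taylor's formula then gives
$\int g_z(g_z/f_{P_*})^t\le e^{tC+ct^2}$. Multiply over the $m$ letters.

(b) Under $\bar g^{\otimes m}$, condition on $(|y_1|,\dots,|y_m|)$. The signs are
then uniformly distributed; call their law $\nu$. For a single letter,
\[
 g_z/\bar g=1+\tanh(zy),\qquad
 (g_z/\bar g)^{1+s}=\chi_s(y)\big(1+\tanh((1+s)zy)\big).
\]
Put $F=\int\prod_j(1+\tanh((1+s)z_jy_j))\,P(dz)$, so that $\int F\,d\nu=1$ and
$F\le2^m$. Let $T$ act independently on the signs. It keeps the $j$th sign with
probability $\tanh(A|y_j|)/\tanh((1+s)A|y_j|)$, and otherwise redraws it
uniformly. This operator satisfies the assumptions of Lemma \ref{psd}, and
$TF=f_P/\bar g^{\otimes m}$. The integral in (\ref{JGamma}) is the
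$\bar g^{\otimes m}$-mean of $F(TF)^{-s}\prod_j\chi_s(y_j)$. Apply Lemma
\ref{psd}, and then integrate over the absolute values.

(c) Let $L_z=g_z/g$, $L_P=f_P/g$ and $A_m=A\sqrt m$. The denominator in $J_m$ is
at least $(\rho^mf_P)^{s-r}f_{P_0}^r$. So we have to bound $\rho^{m(1+r)}$ times
\begin{equation}\label{three}
 \iint L_z^{1+s}\,L_P^{-(s-r)}\,L_{P_0}^{-r}\,g\,dy\,P(dz).
\end{equation}
Rotate $\R^{mp}$ so that the mean of $P_0$ is $(\zeta,0,\dots,0)$, where
$|\zeta|\le A_m$. In the new coordinates write $y=(y_\circ,y')$ and
$z=(z_\circ,z')$, with $y_\circ,z_\circ\in\R$. By Jensen's inequality,
$L_{P_0}(y)\ge\exp(\zeta y_\circ-A_m^2/2)$.

Partition the words according to the integer $b$ obtained by rounding $z_\circ$
towards zero. There are at most $2A_m+1$ parts. On the part with label $b$,
\[
 |z'|^2\le A_m^2-b^2,\qquad
 |\log L_{z_\circ}(y_\circ)-\log L_b(y_\circ)|\le|y_\circ|+A_m .
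\]
Suppose that this part has mass $w>0$, and let $P'$ be the conditional law of
$z'$ on it. Bound $L_P$ below by the contribution of this part alone. Since
$w^{1-(s-r)}\le1$, the part contributes at most $I_1I_2$ to (\ref{three}), where
\begin{align*}
 I_1&=\int L_b^{1+r}\,e^{-r\zeta y_\circ+rA_m^2/2+3|y_\circ|+3A_m}\,g\,dy_\circ,\\
 I_2&=\iint L_{z'}^{1+s}L_{P'}^{-(s-r)}\,g\,dy'\,P'(dz').
\end{align*}
Gaussian integration gives
\begin{align*}
 2\log I_1&\le((1+r)|b|+rA_m)^2-(1+r)b^2+rA_m^2+c\sqrt m\\
 &=U(A_m+|b|)^2+c\sqrt m .
\end{align*}
Next, $L_{z'}^{1+s}=e^{S|z'|^2/2}L_{(1+s)z'}$. Put
$F=\int L_{(1+s)z'}P'(dz')$, so that $\int Fg=1$ and $\int F^2g\le e^{4A_m^2}$.
The Ornstein--Uhlenbeck operator $T$ with correlation $1/(1+s)$ satisfies the
assumptions of Lemma \ref{psd}, and $TF=L_{P'}$. Thus
$I_2\le cm\,e^{S(A_m^2-b^2)/2}$. Finally,
\[
 \max_{b\in\R}\big\{U(A_m+b)^2+S(A_m^2-b^2)\big\}=\frac{A_m^2S^2}{S-U}.\qedhere
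\]
\end{proof}

Part (a) also applies to chains that regenerate only from some of their states.

\begin{lemma}\label{harris}
For every $\eta\in(0,1)$ there is an $\eta'>0$ with the following property. For
all large $n$, and all $\alpha$ that admit a splitting with $\E\tau_0$ and
$\E\tau$ finite,
\[
 D(Q_\alpha^n\|Q_{u_*}^n)\le
 c\big(\E\tau_0+n^{1-\eta'}+n\,\E[\tau;\ \tau>m_0]\big),
 \qquad m_0=(1-\eta)\frac{\log n}{C}.
\]
\end{lemma}

\begin{proof}
Choose $s\in(0,1/2]$ with $(1-s)^2/(C+c_0s)>(1-\eta)/C$. Choose $M=2^k$ in
$[n^{1-s},2n^{1-s})$. For large $n$ we have $m_0\le\ell$.

Let $P_m$ now be the law of the second block given $\tau=m$. For $m\le m_0$,
Lemma \ref{moments}(a) gives $M^{-s}\Gamma_m(s)\le M^{-s^2}$. Apply Lemma
\ref{sampling} with $w=1$ and $q=f_{P_m}$, and then Lemma \ref{KLHel}. We obtain
a list of $M$ words in $H_k^m$ whose uniform law $P_m'$ satisfies
$D(f_{P_m}\|f_{P_m'})\le cm^2M^{-s^2/2}$. For $m>m_0$ we take any list and use
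the bound $cm$.

For $m\le\ell$, let $w_m$ be the least positive multiple of $1/M$ that is at
least $\PP(\tau=m)$. Then $\sum_mw_m\le1+(\ell+1)/M$. So the relative entropy
between the two laws of the block length is at most
$(\ell+1)/M+2\,\E[\tau;\tau>\ell]$.

Let $\theta$ be the block chain with these lists and weights. It gives length $m$
a probability of at least $2^{-k-m}/3$. Hence the first block, with its length
and observations, contributes at most $c(k+\E\tau_0)$ to the relative entropy.
Since $Y_{1:n}$ is a function of the first $n$ observed blocks,
\[
 D(Q_\alpha^n\|Q_\theta^n)\le c(k+\E\tau_0)
 +cn\big(k^4M^{-s^2/2}+\E[\tau;\tau>m_0]\big).
\]
The lemma now follows from (\ref{mixture}).
\end{proof}

\section{Continuity of the optimal filter in relative entropy}

For $P\in\cP(H)$, let $\hat z_P(y)=\int z\,g_z(y)P(dz)/f_P(y)$ be the posterior
mean. Differentiation gives Tweedie's formula
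$\hat z_P(y)=y+\nabla\log f_P(y)$. Much sharper versions of the upper bound in
the next lemma are known for $p=1$ \cite{JZ,CW}. The form that we need has a
short proof.

\begin{lemma}\label{tweedie}
For $0<\eta<1$ and $P,P'\in\cP(H)$,
\[
 c^{-1}D(f_P\|f_{P'})\le\int|\hat z_P-\hat z_{P'}|^2f_P
 \le c\,D(f_P\|f_{P'})^{1-\eta}.
\]
\end{lemma}

\begin{proof}
By \cite{CCN}, the convolution of $g$ with a law on the ball of radius $A$
satisfies a logarithmic Sobolev inequality whose constant depends only on $A$.
That is, $D(f\|f_{P'})\le c\int|\nabla\log(f/f_{P'})|^2f$ for smooth positive
densities $f$. With Tweedie's formula, this is the first inequality.

For the second, put $G=\sqrt{f_P}-\sqrt{f_{P'}}$. Then
\[
 \sqrt{f_P}\,(\hat z_P-\hat z_{P'})=2\nabla G-(\hat z_{P'}-y)\,G .
\]
The derivatives of $\log(f_P/g)$ are cumulants of a law on $H$, so they are
bounded. Hence every derivative of $\sqrt{f_P}$ of order $j$ is bounded in
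absolute value by $c_j(1+|y|)^j\sqrt{f_P}$. It follows that the $L^2$ Sobolev
norm of $G$ of order $j$, and also $\|(A+|y|)^jG\|_2$, are bounded uniformly in
$P$ and $P'$. H\"older's inequality, applied to the Fourier transform of $G$ and
to $G$ itself, gives
\[
 \|\nabla G\|_2+\|(A+|y|)G\|_2\le c_j\|G\|_2^{1-1/j}.
\]
Take $j\ge1/\eta$, and use $\|G\|_2^2\le\min(2,D(f_P\|f_{P'}))$.
\end{proof}

\begin{corollary}\label{regretKL}
For every prior $u$, every $\alpha$ and $0<\eta<1$,
\[
 c^{-1}D(Q_\alpha^n\|Q_u^n)\le\Reg_n(\hat Z^u,\alpha)
 \le cn\big(D(Q_\alpha^n\|Q_u^n)/n\big)^{1-\eta},
\]
with $c$ independent of $u$. If $\theta$ is a random parameter in a class
$\Theta$, then $R_n(\Theta)\ge c^{-1}I(\theta;Y_{1:n})$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{tweedie} to the laws of $Z_k$ given $Y_{1:k-1}$ in Systems
\ref{sysA} and \ref{sysB}. Take expectations and sum over $k$, using the chain
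rule for relative entropy and Jensen's inequality. This proves the first
statement. If $\theta$ has law $u$, then $\hat Z_k^u$ is the conditional mean of
$\hat Z_k^\theta$ given $Y_{1:k}$. So $\hat Z^u$ minimizes the $u$-average of the
regret. Averaging the lower bound over $u$ proves the second statement.
\end{proof}

\section{Identification of hidden words}

By Corollary \ref{regretKL}, the regret is large if the observations reveal much
about the parameter. We shall hide many random words in the signal, in such a way
that each of them can just be recognized.

\begin{lemma}\label{test}
For each $n$, let $\theta\in\Theta$ be built from i.i.d.\ words $z^1,\dots,z^M$,
with $Q_\theta^n$ symmetric in the words. Suppose that a test based on $Y_{1:n}$
accepts $z^1$ with probability tending to one. Suppose also that it accepts an
independent word of the same law with probability tending to zero. Then
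$R_n(\Theta)\ge M/c$ for large $n$.
\end{lemma}

\begin{proof}
The test separates the joint law of $(z^1,Y_{1:n})$ from the product of its
marginals, so $I(z^1;Y_{1:n})\to\infty$. The words are independent and affect the
observations only through $\theta$. Therefore
$I(\theta;Y_{1:n})\ge\sum_iI(z^i;Y_{1:n})\ge M$ for large $n$.
\end{proof}

In the next lemma, a word is recognized on the rare occasions when the
observations of its letters $z$ look like draws from densities $v_z$ rather than
$g_z$. Between words, the signal rests at a letter $z_0$.

\begin{lemma}\label{lower}
Let $P\in\cP(H)$ and $z_0\in H$. Let $v_z$ be probability densities, measurable
in $z$, with $|\log(v_z/g)(y)|\le c(1+|y|)$. Put $v=\int v_z\,P(dz)$ and assume
that
\begin{equation}\label{balance}
 \int g_z\,v/f_P\,dy=1\quad\text{for $P$-almost every }z .
\end{equation}
Define $\Delta=\int D(v_z\|g_z)P(dz)$ and
\[
 G=\min\Big\{\int D(v_z\|g_{z_0})P(dz),\ \ a+\int D(v_z\|f_P)P(dz)\Big\}.
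\]
If $G>a+\Delta$, then $R_n(\Theta_\rho)\ge n^{1-(a+\Delta)/G-o(1)}$.
\end{lemma}

\begin{proof}
Put $\iota=\int D(v_z\|v)P(dz)$, $b_0=D(v\|g_{z_0})$, $b_1=D(v\|f_P)$ and
$b=\min(b_0,a+b_1)$. Then $G=\iota+b$. Fix a small $\eta>0$, and let
\[
 m=\Big\lceil\frac{\log n}{G-\eta}\Big\rceil,\qquad
 M=\lfloor e^{m(G-a-\Delta-2\eta)}\rfloor,\qquad
 \omega=m^{2/3},\qquad \kappa=e^{-3\omega}.
\]
Draw $M$ words from $P^{\otimes m}$. The chain has a resting state $0$ with
letter $z_0$, and states $(i,j)$ with letters $z^i_j$. The law $\lambda$ gives
mass $1-\kappa$ to $0$ and mass $\kappa/M$ to each $(i,1)$. The chain starts from
$\lambda$ and regenerates with probability $1-\rho$ at each step. Otherwise it
moves from $(i,j)$ to $(i,j+1)$ if $j<m$, and from $(i,m)$ or $0$ to $0$. It
belongs to $\Theta_\rho$.

Let $T$ be the set of $y\in(\R^p)^m$ such that, for every interval
$B\subset\{1,\dots,m\}$,
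\[
 \sum_{j\in B}\log\frac{v}{g_{z_0}}(y_j)\ge|B|b_0-\omega,\qquad
 \sum_{j\in B}\log\frac{v}{f_P}(y_j)\ge|B|b_1-\omega .
\]
For a word $z$, let $T_z$ be the set of $y\in T$ such that
\[
 \sum_{j=1}^m\log\frac{v_{z_j}}{v}(y_j)\ge m\iota-\omega,\qquad
 \sum_{j=1}^m\log\frac{v_{z_j}}{g_{z_j}}(y_j)\le m\Delta+\omega .
\]
Cut the observations into $\lfloor n/m\rfloor$ disjoint windows of length $m$.
Accept $z$ if some window lies in $T_z$.

\emph{A word of the dictionary.} Suppose that the pairs $(z_j,y_j)$ are i.i.d.\
with law $P(dz)v_z(y)dy$. Then $y\in T_z$ with probability tending to one, by
Kolmogorov's maximal inequality. So, with probability tending to one, the word
$z=z^1$ satisfies $\int_{T_z}\prod_jv_{z_j}\ge1/2$, and hence
$\int_{T_z}g_z\ge e^{-m\Delta-\omega}/2$. Given the dictionary and the past, the
chain reads $z^1$ in the next window with probability at least
$(1-\rho)\kappa\rho^{m-1}/M$. Each window therefore lies in $T_{z^1}$ with
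conditional probability at least $e^{-m(G-2\eta)-o(m)}$. There are
$e^{m(G-\eta)-o(m)}$ windows, so $z^1$ is accepted with probability tending to
one.

\emph{An independent word.} For fixed $y$, Markov's inequality gives
\begin{equation}\label{false}
 P^{\otimes m}\{z:y\in T_z\}\le1_T(y)\,e^{-m\iota+\omega}.
\end{equation}
It remains to bound the probability that a given window lies in $T$. Call a
\emph{run} a maximal interval of the window in which the chain reads a word
without regenerating. Suppose that there are $r$ runs, of total length $L$. The
resting times then form at most $r+1$ intervals. Multiply $(v/f_P)(Y_j)$ over the
runs and $(v/g_{z_0})(Y_j)$ over the resting times. Given the hidden path, this
product has mean one, by (\ref{balance}). On $T$ it is at least
$\exp\{b_0(m-L)+b_1L-(2r+1)\omega\}$. The reciprocal of this number therefore
bounds the conditional probability of $T$.

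There are at most $m^{2r}$ arrangements of $r$ runs. An arrangement requires
$L-r$ steps without regeneration and at least $(r-1)^+$ starts of a word. So its
probability is at most $\rho^{L-r}\kappa^{(r-1)^+}$. Consequently the window lies
in $T$ with probability at most
\[
 e^{-mb}\sum_{r\ge0}m^{2r}\rho^{-r}\kappa^{(r-1)^+}e^{(2r+1)\omega}
 =e^{-mb+O(\omega)} .
\]
By (\ref{false}), an independent word is accepted with probability at most
$ne^{-mG+O(\omega)}$, which tends to zero. Apply Lemma \ref{test}, and let
$\eta\downarrow0$.
\end{proof}

When regeneration is fast, we recognize a word by averaging over its occurrences
instead. Let $e_1,\dots,e_p$ be the standard basis of $\R^p$.

\begin{lemma}\label{half}
If $H$ contains $Ae_1,\dots,Ae_p$ and $\rho p>2$, then
\[
 \liminf_{n\to\infty}\frac{\log R_n(\Theta_\rho)}{\log n}
 \ge\frac{\log(\rho p/2)}{\log(p^2(1+A^{-2}))}.
\]
\end{lemma}

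\begin{proof}
Let $m=\lfloor\log n/\log(p^2(1+A^{-2}))\rfloor$ and
$M=\lfloor(\rho p/2)^m\rfloor$. Use the dynamics of a dictionary chain, with $M$
words drawn uniformly from $\{Ae_1,\dots,Ae_p\}^m$. For a word $z$ in this set,
let $W_z$ be the average of $\prod_{j}\langle z_j,y_j\rangle/A^2$ over the
$N=\lfloor n/m\rfloor$ disjoint windows $y$. Given the signal, the mean of $W_z$
is the fraction $F_z$ of windows in which the signal equals $z$. Its conditional
variance is at most $(1+A^{-2})^m/N$.

Put $w=(1-\rho)\rho^{m-1}/M\ge(1-\rho)(2/p)^m$. The variance bound is $o(w^2)$,
and $Nw\to\infty$. The count $NF_{z^1}$ dominates a binomial variable with
parameters $N$ and $w$. So $F_{z^1}\ge w/2$ with probability tending to one. For
an independent word, $\E F_z=p^{-m}=o(w)$. Lemma \ref{test} therefore applies to
the test $W_z\ge w/4$.
\end{proof}

\begin{lemma}\label{lowerharris}
For $0<\gamma<1$,
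\[
 R_n(\Theta^\gamma)\ge n\exp\{-(1+o(1))(\log n/C)^\gamma\}.
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. Put $m=\lceil(1+\eta)\log n/C\rceil$, $\kappa=\exp(-m^\gamma)$ and
$M=\lfloor n\kappa/m^2\rfloor$. Draw $M$ words from $P_*^{\otimes m}$. Let the
signal consist of independent blocks. With probability $\kappa$ a block is a
uniformly chosen word, and otherwise it is a single fixed letter. This defines a
finite chain in $\Theta^\gamma$.

Accept $z$ if some $m$ consecutive observations $y$ satisfy
\[
 \sum_{j=1}^m\log(g_{z_j}/f_{P_*})(y_j)\ge mC-m^{2/3}.
\]
With probability tending to one, $z^1$ occurs among the first
$\lfloor n/m\rfloor$ blocks. By Chebyshev's inequality, its first occurrence
passes the test with probability tending to one. By Markov's inequality, an
independent word is accepted with probability at most $ne^{-mC+m^{2/3}}$, which
tends to zero. Apply Lemma \ref{test}, and let $\eta\downarrow0$.
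\end{proof}

\section{Asymptotic stability at the optimal rate}

We can now compare the filter of System \ref{sysB}, under the prior $u_*$ of
Definition \ref{prior}, with all other causal estimators. We begin with signals
that need not be uniformly ergodic.

\begin{theorem}\label{main1}
Let $H\subset\R^p$ be compact with at least two points, and let $C$ be its
capacity.
\begin{enumerate}
\item[(a)] If $\alpha$ admits a splitting with $\E\tau_0$ and $\E\tau$ finite,
then $\Reg_n(\hat Z^{u_*},\alpha)/n\to0$.
\item[(b)] For $0<\gamma<1$, both $R_n(\Theta^\gamma)$ and
$\sup_{\alpha\in\Theta^\gamma}\Reg_n(\hat Z^{u_*},\alpha)$ are of the form
\[
 n\exp\Big\{-(1+o(1))\Big(\frac{\log n}{C}\Big)^\gamma\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{harris} and Corollary \ref{regretKL} give (a). Uniformly on
$\Theta^\gamma$, the mean $\E\tau_0$ is bounded and
$\E[\tau;\tau>m_0]\le\exp\{-(1-o(1))m_0^\gamma\}$. So the same two results, with
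$\eta$ arbitrarily small, give the upper bound in (b). The lower bound is Lemma
\ref{lowerharris}.
\end{proof}

For the Doeblin classes, define
\[
 \underline\beta=\liminf_{n\to\infty}\frac{\log R_n(\Theta_\rho)}{\log n},\qquad
 \overline\beta=\limsup_{n\to\infty}
 \frac{\log\sup_{\alpha\in\Theta_\rho}\Reg_n(\hat Z^{u_*},\alpha)}{\log n}.
\]
Then $\underline\beta\le\overline\beta$. Equality means that the minimax exponent
exists and that the Bayesian filter attains it.

For $0<s\le1$, write $S=s(1+s)$. Let $r=0$ if $S\le1$, and otherwise let $r$ be
the positive root of $(1+r)(1+3r)=S$. In both cases $r<s$. Put
\begin{equation}\label{xi}
 \xi(s)=\frac{S^2}{(1+r)(S-r(1+r))}=
 \begin{cases}
  S,&S\le1,\\[2pt]
  \dfrac{(1+3r)^2}{1+2r},&S\ge1 .
 \end{cases}
\end{equation}
This function is continuous and increases strictly from $0$ to
$\xi(1)=(14\sqrt7-20)/9$.

\begin{theorem}\label{main2}
Let $0<\rho<1$ and $a=\log(1/\rho)$.
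\begin{enumerate}
\item[(a)] For every compact $H\subset\R^p$ with at least two points,
$\overline\beta<1$. As $\rho\to1$ with $H$ fixed,
\[
 1-\frac aC\le\underline\beta\le\overline\beta\le1-\frac aC+O(a^2).
\]
\item[(b)] Let $H=\{-A,A\}\subset\R$, and let $s$ solve $\rho\,\Phi(s)=1$, with
$\Phi$ as in (\ref{Phi}). If $s(1+s)\le1$, then
\[
 \underline\beta=\overline\beta=\frac1{1+s}.
\]
\item[(c)] Let $H$ be the ball of radius $A$ in $\R^p$, and let $s\in(0,1]$ solve
$\xi(s)=\min(2a/A^2,\xi(1))$. Then $\overline\beta\le1/(1+s)$ for every $p$, and
\[
 \lim_{p\to\infty}\underline\beta=\lim_{p\to\infty}\overline\beta=\frac1{1+s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} By Lemma \ref{upper} and Corollary \ref{regretKL}, we have
$\overline\beta\le1/(1+s')$ whenever $0<s'<1$ and $J_m(s',\rho_1)$ is bounded in
$m$ for some $\rho_1>\rho$.

By (\ref{JGamma}) and Lemma \ref{moments}(a), this holds if $s'\le1/2$ and
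$s'(C+c_0s')<a$. Such an $s'$ always exists, and for small $a$ it can be chosen
of the form $a/C-O(a^2)$. In case (b) it holds for every $s'<s$, by Lemma
\ref{moments}(b). In case (c) it also holds for every $s'<s$, by Lemma
\ref{moments}(c) and (\ref{xi}), because then $\xi(s')<2a/A^2$.

\emph{Lower bound in (a).} Use Lemma \ref{lower} with $P=P_*$, $v_z=g_z$ and any
$z_0$. Then $v=f_P$, $\Delta=0$ and $G\ge C$.

\emph{Lower bound in (b).} Let $P$ be uniform on $H$, and take $z_0=A$ and
$v_z=\rho\,g_z(g_z/\bar g)^s$. These are probability densities, because
$\rho\Phi(s)=1$. The ratio $v/\bar g=\rho\chi_s$ is even, so (\ref{balance})
holds. With $\Lambda=\iint v_z\log(g_z/\bar g)\,dy\,P(dz)$, we have
\[
 a+\Delta=s\Lambda,\qquad a+\int D(v_z\|\bar g)P(dz)=(1+s)\Lambda .
\]
In particular $\Lambda>0$. Concavity of $\tanh$ on $[0,\infty)$ gives
$\log\cosh((1+s)t)\le(1+s)^2\log\cosh t$. As $s(1+s)\le1$, it follows that
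$\chi_s(y)\le\cosh(Ay)$. Since $v$ is even,
\begin{align*}
 \int\big(D(v_z\|g_A)-D(v_z\|\bar g)\big)P(dz)
 &=\int v\log\cosh(Ay)\,dy\\
 &\ge\int v\log\chi_s\,dy=a+D(v\|\bar g)\ge a .
\end{align*}
Hence $G=(1+s)\Lambda$, and Lemma \ref{lower} gives $\underline\beta\ge1/(1+s)$.

\emph{Lower bound in (c).} If $s=1$, use Lemma \ref{half}. Otherwise
$a=A^2\xi(s)/2$. With $r$ as in (\ref{xi}), put
\[
 b=\frac{rA}{1+2r},\qquad d=\sqrt{A^2-b^2},\qquad t=b+r(A+b).
\]
We claim that
\begin{equation}\label{identity}
 2a+(t-b)^2=Sd^2\le(t+A)^2 .
\end{equation}
If $S\le1$, then $b=t=0$ and $2a=SA^2$, so this is clear. If $S>1$, then
$2a=(1+2r)(A+b)^2$, and all three expressions equal $(1+r)^2(A+b)^2$.

Take $z_0=-Ae_1$, and let $P$ be uniform on the letters $be_1+de_j$,
$2\le j\le p$. For such a letter $z$, let $v_z$ be the Gaussian density with unit
covariance and mean $te_1+(1+s)de_j$. By symmetry, the integral in
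(\ref{balance}) is the same for all these letters. Its $P$-average is one, so
(\ref{balance}) holds. Direct computation gives
\[
 2\Delta=(t-b)^2+s^2d^2,\qquad 2D(v_z\|g_{z_0})=(t+A)^2+(1+s)^2d^2 .
\]
Jensen's inequality, applied to $\int v_z\log(f_P/g_{be_1})$, gives
\[
 2D(v_z\|f_P)\ge(t-b)^2+(1+s)^2d^2-2\log\Big(1+\frac{e^{(1+s)d^2}-1}{p-1}\Big).
\]
From (\ref{identity}) we conclude that
\[
 a+\Delta=\tfrac12s(1+2s)d^2,\qquad
 G\ge\tfrac12(1+s)(1+2s)d^2-O(1/p).
\]
Lemma \ref{lower} now gives $\underline\beta\ge1/(1+s)-O(1/p)$.
\end{proof}

\begin{remark}
The lower bounds of Theorem \ref{main2} already hold for finite chains in
$\Theta_\rho$ whose transition probabilities are all positive. Indeed, in Lemmas
\ref{lower} and \ref{half} we may mix $\lambda$ with the uniform law on the
states, giving the latter weight $n^{-2}$. This changes the law of $Y_{1:n}$ by
$O(1/n)$ in total variation, so the tests still work. These chains are mixing in
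the sense of \cite{Pap}, with a mixing constant that depends on the parameter, as
it may there.
\end{remark}

\end{document}
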